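# Gaming the Label Query: Tight Limits for Active Strategic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan and Beyhaghi showed that a linear separator can be learned from strategic agents, uniformly distributed in the unit ball, with $\tilde O(d\ln\frac1\varepsilon)$ label queries and as many mistakes. Their agents want to be accepted but are indifferent to being queried, although in the motivating applications a query is a human review of the agent's file. We determine how far their guarantee extends when a rejected agent receives a payoff $\beta$ from review.

For $\beta\le0$ the guarantee persists. For every fixed $\beta>0$, however small, it fails for all algorithms. With linear prediction rules, manipulation cost $c$ per unit distance, $\rho=\beta/c\le1$, and noise rate $\nu$ at most a small multiple of $\varepsilon$, the optimal number of queries plus mistakes is

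$$\tilde\Theta\Big(d\ln\frac1\varepsilon\Big)+\Theta\left(\min\left\{\frac{\sqrt d\,\rho}{\varepsilon},\ \ d^{5/4}\sqrt{\frac\rho\varepsilon},\ \ \frac{d^{3/4}}{\sqrt\varepsilon}+\frac{\sqrt d\,\nu}{\varepsilon^2}\right\}\right).$$

The constants are universal, and the tilde hides a factor $\ln\ln\frac1\varepsilon$. In the realizable case, allowing arbitrary nonlinear prediction rules lowers the exponent of $1/\varepsilon$ from $1/2$ to exactly $2/5$.

## 1 Introduction

Active learning saves labels by concentrating them. To learn a linear separator under the uniform distribution to error $\varepsilon$, a margin-based learner queries a shrinking band around its current boundary, whose final width is about $\varepsilon/\sqrt d$ [DKM05, BBZ07, ABL17, YZ17]. This reduces the number of labels from about $d/\varepsilon$ to about $d\ln\frac1\varepsilon$.

In strategic classification, the examples are people who can alter their features at a cost in order to be accepted [HMPW16, ABBN21]. Balcan and Beyhaghi [BB25] showed that the exponential saving survives such manipulation. They place the query band on the rejected side of the classifier, where nobody has a reason to move. They also conjecture that their algorithms extend to other utility and cost functions.

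Within their model, the label bound is optimal up to logarithmic factors by a classical counting argument [KMT93]. We therefore ask how far it can be extended to other utilities. In hiring, admissions and lending, obtaining a label means that an expert reads the file. An applicant facing automatic rejection may well prefer to have it read. If that is worth $\beta>0$, she will move a distance of up to $\beta/c$ to enter the query band. This distance stays fixed while the band shrinks.

The learner has many possible responses. It can randomize its queries, query accepted agents, or use query regions of any shape, including regions outside the support of the data. We determine the best that any combination of these can achieve.

**Our Results and Techniques.** We charge the learner for queries and for mistakes, the two quantities that [BB25] keep logarithmic. Our results are as follows; Theorems 1 and 7 give the formal statements.

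1. **A lower bound for every positive value of review.** For any fixed $\beta>0$, the cost grows like $\varepsilon^{-1/2}$. At the noise level $\nu=\Theta(\varepsilon)$, it is $\Omega(d^{5/4}\sqrt{\rho/\varepsilon})$ once $\varepsilon\le\rho d^{-3/2}$.
2. **Matching algorithms.** The polynomial term is tight in $d$, $\varepsilon$, $\rho$ and $\nu$ simultaneously. In particular, the guarantee of [BB25] is attainable exactly when $\rho\le\tilde O(\varepsilon\sqrt d)$. This includes all agents who dislike review.
3. **Nonlinear rules.** With arbitrary acceptance sets and no noise, the optimal cost in fixed dimension is $\Theta(\varepsilon^{-2/5})$.

The lower bound has a statistical part and a geometric part. The statistical part shows that a learner needs about $d$ labels of agents whose true features lie within about $\varepsilon/\sqrt d$ of the true boundary. The geometric part shows that any rule attracting such agents must also query or misclassify many of their neighbors. To obtain the right dependence on $d$, we follow each agent for a $1/d$ fraction of her move, over which volume can shrink by only a constant factor.

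The upper bound uses three query rules, one for each term of the minimum. Two of them deliberately make the sampled agents manipulate, parallel to the current boundary.

### 1.1 Related Literature

The closest work is [BB25], which is the case $\beta=0$ of our model. We know of no earlier lower bound for this problem beyond the non-strategic $\Omega(d\ln\frac1\varepsilon)$ of [KMT93]. Lower bounds in online strategic classification, such as [SBM23, HMS26], use unknown manipulation abilities or specially constructed manipulation graphs, and they reveal every label. Ours holds for a known uniform distribution and a known Euclidean cost.

Agents' responses to scrutiny have been studied for audits [EDV21, EF26], abstention [AHL25] and costly screening [HSKR24]. These works do not address the label complexity of active learning. Incentives enter active inference in [YSL26], but there the strategic party is the annotator.

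Randomized decisions are a known way to weaken the incentive to manipulate [BG20]. In one-dimensional test design, Perez-Richet and Skreta [PS22] let some types falsify while giving others just enough approval probability to deter them. Our query rules apply this idea to review probabilities.

Our outer algorithm combines localization [BBZ07, ABL17] with averaging [KKMS08], and its raised threshold comes from [ABBN21]. Lemma 2 adapts standard properties of transport rays [CFM02]. Measuring a query by its information gain follows [FSST97].

**Organization of the Paper.** Section 2 defines the model. Section 3 states and proves the main theorem. Section 4 discusses extensions and assumptions. The appendices contain the proofs about best responses and nonlinear rules.

## 2 Model and Preliminaries

**Instance Space and Distributional Assumptions.** Let $d\ge3$ and $n=d-1$, and let $\mu$ be the uniform distribution on the unit ball $B\subset\mathbb R^d$. An instance consists of a unit vector $u$ and a distribution of pairs $(z,y)$ with $z\sim\mu$ and $\Pr[y\ne\operatorname{sgn}(u\cdot z)]\le\nu$. Agents are independent draws from this distribution.

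**Strategic Manipulation and Utility Model.** In each round the learner posts a *rule* $(A,q)$, which may depend on the history and on random coins. Here $A=\{x:w\cdot x\ge b\}$, with $\|w\|=1$, is the set of accepted reports. The number $q(x)\in[0,1]$ is the probability that report $x$ is queried.

An accepted agent receives $1$. A rejected agent receives $\beta$ if queried and $0$ otherwise. Reporting $x\in\mathbb R^d$ costs $c\|x-z\|$. Divide all payoffs by $c$, and put $R=1/c$ and $\rho=\beta/c$. The agent then maximizes

$$\operatorname{val}(x)-\|x-z\|,\qquad \operatorname{val}(x)=\begin{cases}R,&x\in A,\\ \rho\,q(x),&x\notin A.\end{cases}$$

Ties go to the shortest move, and remaining ties are broken in a fixed way. A rule is allowed if this defines a Borel best response $x(z)$. The learner sees $x(z)$, and sees $y$ if it queries. It knows $c$ and $\beta$. We assume throughout that $\beta<1$ and $\rho\le1$.

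**Learning Objective.** A *mistake* is a decision that differs from $\operatorname{sgn}(u\cdot z)$. This is the quantity that [BB25] control when bounding additional mistakes relative to $u$.

A learner has *cost* $K$ if, on every instance and with probability at least $3/4$, it stops after at most $K$ queries plus mistakes and outputs a unit vector $v$ at angle $\theta(v,u)\le\pi\varepsilon$ from $u$. Posting $\{v\cdot x\ge R\}$ without queries then errs with probability at most $\varepsilon$. The number of rounds is unrestricted.

**Notation.** The symbols $\lesssim$ and $\asymp$ hide universal constants. The density of $u\cdot z$ at $h$ is $\Theta(\sqrt d)\,(1-h^2)^{n/2}$, and $t\mapsto t_+^{n/2}$ is $\frac n2$-Lipschitz for $t\le1$. Hence

$$\mu\{|u\cdot z|\le\sigma\}\lesssim\sigma\sqrt d,\qquad \mu\{|u\cdot z|\le\sigma,\ \|z\|>1-\tau\}\lesssim\sigma\sqrt d\cdot d\tau.\tag{1}$$

## 3 Active Learning When Review Has Value

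Define $\Psi(\varepsilon)=0$ for $\beta\le0$, and for $\beta>0$ define

$$\Psi(\varepsilon)=\min\left\{\frac{\sqrt d\,\rho}{\varepsilon},\ \ d^{5/4}\sqrt{\frac\rho\varepsilon},\ \ \frac{d^{3/4}}{\sqrt\varepsilon}+\frac{\sqrt d\,\nu}{\varepsilon^2}\right\}.$$

**Theorem 1.** *There is a universal constant $c_0>0$ such that the following hold whenever $\varepsilon\le c_0$ and $0\le\nu\le c_0\varepsilon$.*

1. *Every learner has cost $\Omega\big(d\ln\frac1\varepsilon+\Psi(\varepsilon)\big)$.*
2. *Algorithm 1 has cost $O\big(d\ln\frac1\varepsilon\,\ln\ln\frac1\varepsilon+\Psi(\varepsilon)\big)$.*

Sections 3.1 and 3.2 prepare the lower bound and assume $\beta>0$. Section 3.3 gives the algorithm.

### 3.1 Queries Near the Boundary Are Expensive

Fix a rule and a target $u$. For an agent $z$, let $U(z)\ge0$ be her optimal payoff and let $f(z)=q(x(z))$ be her probability of being queried. Write $x(z)=z+\ell(z)\xi(z)$, where $\ell(z)$ is the length of her move and $\xi(z)$ is its unit direction.

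Let $E\subseteq B$ be the set of agents on whom the rule makes a mistake. Put

$$\Phi=f+\mathbf 1_E,\qquad \Gamma=\int\Phi\,d\mu.$$

Thus $\Gamma$ is the expected cost of the round. The next lemma is proved in Appendix A.

**Lemma 2 (Best responses).** *The following hold even if $A$ is an arbitrary closed set.*

- *(a) $U$ is 1-Lipschitz and $U+\ell\ge\rho f$. If $z\in B$ and $u\cdot z<0$, then $\Phi(z)\ge\min\{1,U(z)/\rho\}$.*
- *(b) If $0\le t<\ell(z)$, the agent $\phi_t(z):=z+t\xi(z)$ also reports $x(z)$.*
- *(c) If $\ell(z)>0$, the report $x(z)$ gives the agent $z+\Delta$ a payoff of at least $U(z)+\xi(z)\cdot\Delta-\|\Delta\|^2/(2\ell(z))$.*
- *(d) Let $L>0$ and $0\le t\le L/(10d)$. On $\{\ell\ge L\}$, the map $\phi_t$ is injective and multiplies volumes by at least $9/10$. The same holds for $(d-1)$-dimensional volume if $\phi_t$ is restricted to a hyperplane parallel to $u^\perp$ and followed by orthogonal projection onto $u^\perp$.*

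The main geometric step bounds the queries in a thin band by a small fraction of $\Gamma$.

**Lemma 3.** *Let $0<p\le1$, $0<\tau\le1/d$ and $0<\sigma\le10^{-3}\min\{\rho p/d,\tau\}$. Let*

$$Y=\{z:\ |u\cdot z|\le\sigma,\ \|z\|\le1-\tau,\ f(z)>p\}.$$

*Then*

$$\int_Yf\,d\mu\lesssim\sigma\Big(\frac d\rho+\frac1{\rho p}+\frac1\tau\Big)\Gamma.$$

*Proof.* First suppose $\|w-u\|>1/20$, and let $\varphi=\theta(w,u)$. If $b\ge R$, every agent with $w\cdot z<0$ is rejected, so $\Gamma\ge\varphi/(2\pi)$. If $b<R$, then $U(z)\ge\min\{R,w\cdot z\}$. Since $\rho\le\min\{1,R\}$, Lemma 2(a) gives

$$\Gamma\ge\int_{u\cdot z<0}(w\cdot z)_+\,d\mu=\frac{1-\cos\varphi}2\int(w\cdot z)_+\,d\mu\gtrsim\frac1{\sqrt d}.$$

In both cases (1) gives $\mu(Y)\lesssim\sigma d\,\Gamma$, which suffices.

From now on assume $\|w-u\|\le1/20$. Write $\kappa=\xi\cdot u$. By Lemma 2(a), an agent with $U<\rho f/2$ has $\ell>\rho f/2$. We divide $Y$ into three parts.

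**Part 1: agents with $U\ge\rho f/2$, or with $U<\rho f/2$ and $\kappa\le-1/4$.** Let $t_0=\frac18\min\{\rho f(z),\sqrt\tau\}$, so that $\sigma<t_0/2$. For $t\in[t_0/2,t_0]$, the point $z-tu$ lies on the negative side of $u$. It also lies in $B$, because

$$\|z-tu\|^2\le1-\tau+2t_0^2\le1.$$

Moreover $U(z-tu)\ge t/8$. If $U(z)\ge\rho f/2$, this follows from the Lipschitz property. Otherwise $t<\ell/4$, and Lemma 2(c) gives $U(z-tu)\ge t/4-t^2/(2\ell)\ge t/8$.

By Lemma 2(a), the integral of $\Phi$ along the chord of $B$ through $z$ in direction $u$ is therefore

$$\gtrsim t_0^2/\rho\gtrsim f(z)\min\{\rho p,\tau\}.$$

Each such chord meets $Y$ in length at most $2\sigma$. By Fubini's theorem, this part contributes $O(\sigma\Gamma/\min\{\rho p,\tau\})$.

**Part 2: the remaining accepted agents.** These have $\xi=w$ and $\ell=R-U>\rho/2$. For $0\le t\le\min\{\rho/2,\tau\}$, the point $z+tw$ lies in $B$, and $f(z+tw)=f(z)$ by Lemma 2(b). Each chord in direction $w$ meets $Y$ in length at most $3\sigma$. This part therefore contributes $O(\sigma\Gamma/\min\{\rho,\tau\})$.

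**Part 3: the remaining rejected agents.** These have $\ell>\rho f/2$ and $\kappa>-1/4$. For $L\in\{2^j:j\in\mathbb Z\}$, let $Y_L$ consist of those with $L\le\min\{\ell,d\tau\}<2L$, and put $\delta=L/(10d)$. On a nonempty $Y_L$ we have

$$25\sigma\le\delta\le\min\Big\{\frac\tau{10},\frac\ell{30}\Big\},\qquad f\le\min\Big\{1,\frac{2\ell}\rho\Big\}\le40\,\delta\Big(\frac d\rho+\frac1\tau\Big).$$

Let $E_L=E\cap\{\delta/25\le u\cdot z\le2\delta\}$. Each point belongs to at most six of these sets. It thus suffices to prove

$$\mu(Y_L)\lesssim\frac\sigma\delta\,\mu(E_L).\tag{2}$$

*Agents with $\kappa\ge1/2$.* For $t\in[\delta/2,\delta]$, the agent $\phi_t(z)$ lies in $B$, is rejected by Lemma 2(b), and has $u\cdot\phi_t(z)\in[\delta/4-\sigma,\delta+\sigma]$. So she lies in $E_L$.

Suppose $\phi_t(z)=\phi_{t'}(z')$ for two such agents. Lemma 2(b) gives $x(z)=x(z')$, and hence $\xi(z)=\xi(z')$. It follows that $|t-t'|/2\le|u\cdot(z-z')|\le2\sigma$. Values of $t$ spaced $5\sigma$ apart therefore give at least $\delta/(10\sigma)$ disjoint images in $E_L$. Lemma 2(d) now proves (2) for these agents.

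*Agents with $-1/4<\kappa<1/2$.* Let $\Delta=\delta\xi+tu$ with $t\in[\delta/3,\delta/2]$. Since $z$ is rejected, $R+w\cdot z-b\le U(z)$. So acceptance gives the agent $z+\Delta$ a payoff of at most $U(z)+w\cdot\Delta$. By Lemma 2(c), the report $x(z)$ is better for her by at least

$$(\xi-w)\cdot\Delta-\frac{\|\Delta\|^2}{2\ell}\ \ge\ (\delta-t)(1-\kappa)-\frac{\|\Delta\|}{20}-\frac{\|\Delta\|^2}{2\ell}\ \ge\ \frac\delta4-\frac\delta{10}-\frac\delta{10}>0.$$

Thus $z+\Delta$ is rejected. She lies in $B$, and

$$2\delta\ge u\cdot(z+\Delta)\ge-\sigma-\delta/4+\delta/3\ge\delta/25.$$

So $E_L$ contains a segment of length $\delta/6$ on the line through $\phi_\delta(z)$ in direction $u$. By Lemma 2(d), each slice $\{u\cdot z=h\}$ of this set of agents has $(d-1)$-dimensional volume at most $\frac{10}9\cdot\frac6\delta\operatorname{vol}(E_L)$. Integrating over $|h|\le\sigma$ completes the proof of (2). ∎

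**Corollary 4.** *For all $\sigma,p>0$ and $0\le\tau_0\le1/d$,*

$$\int_{|u\cdot z|\le\sigma,\ \|z\|\le1-\tau_0}f\,d\mu\ \lesssim\ \sigma\sqrt d\Big(p+\frac{d\sigma}\rho\Big)+\sigma\Big(\frac d\rho+\frac1{\rho p}+\min\Big\{\frac1{\tau_0},\frac dp\Big\}\Big)\Gamma.$$

*Proof.* Let $p'=p+10^3d\sigma/\rho$. If $p'\ge1$, use (1). Otherwise apply Lemma 3 with $p'$ and $\tau=\max\{\tau_0,p'/d\}$. The agents it omits have $f\le p'$ or $\|z\|>1-p'/d$. By (1), they contribute $O(\sigma\sqrt d\,p')$. ∎

### 3.2 Queries Near the Boundary Are Necessary

We use two standard facts.

- **Fano's inequality.** If every fixed output is correct with prior probability at most $\gamma$, then the success probability is at most $(I+\ln2)/\ln(1/\gamma)$. Here $I$ is the mutual information between the target and the observations.
- **Concentration.** Suppose $a$ has law $\mathcal N(0,s^2I_n)$ conditioned on a convex set of positive measure. Then every 1-Lipschitz function $X(a)$ has variance at most $s^2$ and satisfies $\Pr[X-\mathbb EX\ge t]\le e^{-t^2/2s^2}$. Indeed, this law is a 1-Lipschitz image of the Gaussian [Caf00].

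Let $f_t$ and $\Gamma_t$ refer to the rule posted in round $t$. Both are zero after the learner stops.

**Lemma 5.** *Let $C_1$ be a large universal constant, $s=C_1\varepsilon/\sqrt n$ and $\tau_0=\nu/(C_1d\varepsilon)$. Suppose a learner has cost $K\ge1$, possibly using arbitrary closed acceptance sets. Then there are a prior over instances and a truncation of the learner to $T\lesssim K/\varepsilon$ rounds such that $\sum_t\Gamma_t\lesssim K$ always, and*

$$\mathbb E\sum_{t\le T}\int_{\|z\|\le1-\tau_0}f_t(z)\,e^{-|u\cdot z|/s}\,d\mu\ \gtrsim\ d.$$

*Proof.* **The prior.** Draw $a\sim\mathcal N(0,s^2I_n)$ conditioned on $\|a\|\le2C_1\varepsilon$, an event of probability at least $3/4$. Take $c_0$ small enough that $\|a\|\le1$. Let $u$ be the unit vector in direction $(a,1)$. Then $\operatorname{sgn}(u\cdot z)$ and $\operatorname{sgn}(z_d)$ differ on at most a $C_1\varepsilon$ fraction of each sphere about the origin.

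Label $z$ by $\operatorname{sgn}(u\cdot z)$ if $\|z\|\le1-\tau_0$, and by $\operatorname{sgn}(z_d)$ otherwise. The noise rate is at most $d\tau_0\cdot C_1\varepsilon=\nu$.

**The truncation.** Call a set *correct* if its symmetric difference with $\{u\cdot z\ge0\}$ has measure at most $\varepsilon$. Let $T=\lceil100K/\varepsilon\rceil$, and let $J$ be uniform in $\{1,\dots,T\}$. Define $\Gamma_t^0$ like $\Gamma_t$, but with mistakes measured against $\operatorname{sgn}(z_d)$. It depends only on the posted rule, and $|\Gamma_t^0-\Gamma_t|\le C_1\varepsilon$.

The truncated learner aborts before any round that would bring $\sum_t\Gamma^0_t$ above $100K+C_1\varepsilon T$. This ensures $\sum_t\Gamma_t\lesssim K$. If it completes $T$ rounds, it outputs the set of agents who would be accepted in round $J$. If the original learner stops earlier with output $v$, it outputs $\{v\cdot z\ge0\}$.

In the original run, sum $\Gamma_t$ over the rounds that begin with accumulated cost at most $K$. This sum has expectation at most $K+2\le3K$, and on a successful run it includes every round. By Markov's inequality, each of the following events has probability at most $0.03$:

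- the run is successful and $\sum_{t\le T}\Gamma_t>100K$;
- the run is successful and $\Gamma_J>\varepsilon$.

On a successful run outside these events, there is no abort and the truncated output is correct. So it is correct with probability more than $1/2$.

**The information needed.** Two targets for which the same set is correct are within angle $2\pi\varepsilon$. Their parameters $a$ are then within distance $4\pi\varepsilon$. The unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$, so a fixed set is correct with prior probability at most

$$\tfrac43\,(4\pi\sqrt e/C_1)^n\le e^{-4n}.$$

Include all coins and all true features $z_t$ in the transcript. Fano's inequality gives $I(a;\text{transcript})\ge2n-\ln2\ge n$.

**The information in one label.** Only queried labels with $\|z\|\le1-\tau_0$ carry information about $a$, and each imposes a linear constraint. The posterior is therefore always a Gaussian conditioned on a convex set.

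Fix the past and such a point $z$. Let $X=(a,1)\cdot z$, and let $m$ be its posterior mean. By concentration, the less likely label has probability at most $e^{-m^2/2s^2}$. The binary entropy satisfies $H(t)\le2\sqrt t$, so the label has entropy at most

$$2e^{-m^2/4s^2}\le2e^{1-|m|/s}\le2e^2\,\mathbb E\,e^{-|X|/s}\le2e^2\,\mathbb E\,e^{-|u\cdot z|/s}.$$

Here the expectations are over the posterior. The second inequality uses Jensen's inequality and $\mathbb E|X|\le|m|+s$. The chain rule for mutual information finishes the proof. ∎

### 3.3 A Matching Algorithm

Suppose the current hypothesis $w$ satisfies $\theta(w,u)\le\theta\le1/4$, and suppose $\nu\le c_0\theta$. In this subsection put $s=\theta/(16\sqrt d)$. Write true features as $z=g+hw$ and reports as $x=\tilde g+\tilde hw$, with $g,\tilde g\in w^\perp$. A *sample* is a queried agent with $|\tilde h|<s$.

**Lemma 6.** *There is a rule, drawn independently in each round, with the following properties.*

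1. *The true features of a sample have law $\mu$ conditioned on a set $Z=\{|h|<s,\ \|g\|\ge r_0\}$. Its label differs from $\operatorname{sgn}(u\cdot z)$ with probability $O(c_0)$, where the implied constant does not depend on $c_0$.*
2. *The vector $\tilde g$ of a sample has a rotation-invariant law in $w^\perp$ and norm at most $2$. Also $\mathbb E[\tilde g\mid z]=\alpha(\|g\|)\,g$ for some function $\alpha\ge1$.*
3. *The expected cost per sample is $O(1+\Psi(\theta)/d)$.*

*Proof.* **The case $\beta\le0$.** Accept when $\tilde h\ge b:=s+R+|\rho|$, and query exactly when $-s-|\rho|<\tilde h<b$. An agent in the query region has three relevant options:

- staying gives $-|\rho|$;
- leaving downward gives $-|\rho|-(h+s)$;
- obtaining acceptance gives $-|\rho|+(h-s)$.

Agents outside the region stay. Hence exactly those with $h>s$ are accepted, and exactly those with $|h|\le s$ are queried, without moving. Samples arrive with probability $\Theta(\theta)$ and mistakes occur with probability $O(\theta)$. All three properties follow, with $r_0=0$.

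**The case $\beta>0$.** Choose a closed set $P\subseteq w^\perp$ and a number $p\in(0,1]$. Put $r=\rho p$ and define

$$D(g)=\operatorname{dist}(g,P),\qquad G(g)=(r-D(g))_+,\qquad V(z)=\Big(r-\sqrt{D(g)^2+\tfrac14(|h|-s)_+^2}\Big)_+.$$

Choose an offset $0\le b_0\le\inf G$, and accept when $\tilde h\ge s+R-b_0$. On rejected reports with $|\tilde h|\ge s$ or $\tilde g\in P$, let $q=V/\rho$. Everywhere else let $q=0$.

We have

$$|V(x)-V(z)|\le\big(\|\tilde g-g\|^2+\tfrac14(\tilde h-h)^2\big)^{1/2}.$$

So a rejected report gives agent $z$ at most $V(z)$, and strictly less if $\tilde h\ne h$. Acceptance gives her $\min\{R,\,h-s+b_0\}$. This determines the responses.

- If $|h|<s$ and $D(g)<r$, she keeps $h$, moves $g$ to a nearest point of $P$, and is queried with probability $p$.
- If $|h|<s$ and $D(g)\ge r$, she stays and is not queried.
- If $|h|\ge s$, she either stays or obtains acceptance. She is rejected if $h\le-s$, and accepted if $h>s+G(g)-b_0$.

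Below, $\mathbb E$ averages over $P$ and over $g$ uniform in the unit ball of $w^\perp$. The probability of a mistake is at most $\theta/\pi+O(\sqrt d)\,(s+\mathbb E[G-b_0])$.

Since $V\le G$, and $V$ vanishes for $|h|\ge s+2r$, the probability of a query that is not a sample is $O(\sqrt d\,p\,\mathbb EG)$. Suppose samples arrive with probability $\Theta(\sqrt d\,sp\chi)$. Then Wald's identity bounds the expected cost per sample by

$$O\Big(1+\frac{s+\mathbb E[G-b_0]+p\,\mathbb EG}{sp\chi}\Big).\tag{3}$$

We use the best of three choices.

*The whole hyperplane.* Let $P=w^\perp$ and $b_0=r$. Then $G\equiv r$, $\tilde g=g$, $r_0=0$ and $\chi=1$. The bound (3) is $O(1/p+\rho p/s)$. With $p=\min\{1,\sqrt{s/\rho}\}$, it is $O(1+\sqrt{\rho/s})$.

*Random points.* Let $p=1$ and $b_0=0$. Let $P$ be a Poisson process in the radius-2 ball of $w^\perp$, with one expected point per ball of radius $\rho$. For $\|g\|\le1$ and $t\le\rho$,

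$$\Pr[D(g)<t]=1-e^{-(t/\rho)^n}.$$

So every agent with $|h|<s$ is sampled with probability $1-1/e$, which gives $r_0=0$ and $\chi=1$. Her displacement has mean zero by symmetry. Also $\mathbb EG\le\int_0^\rho(t/\rho)^n\,dt=\rho/d$. The bound (3) is $O(1+\rho/(ds))$.

*The edge of the ball.* Let $p=1$, $b_0=0$, and

$$P=\{\|g\|\ge1-\tau+\rho\},\qquad\tau=\min\Big\{\frac1d,\ \sqrt{\frac sd}+\frac{\nu}{c_0d\theta}\Big\}.$$

Here $r_0=1-\tau$, any sample that moves does so radially outward in $w^\perp$, and $\mathbb EG\le d\tau^2$. Since $s^2\le\tau/2$, for $|h|<s$ we have

$$(1-h^2)^{n/2}-(1-\tau)^n\ge(1-\tau/2)^n-(1-\tau)^n\gtrsim d\tau.$$

Thus we may take $\chi=d\tau$. The bound (3) is

$$O\Big(1+\frac1{d\tau}+\frac\tau s\Big)=O\Big(1+\frac1{\sqrt{ds}}+\frac\nu{d\theta s}\Big).$$

Property 2 holds for each choice. In each, $\mu(Z)\asymp\theta\chi\ge\nu/c_0$, which gives property 1. Substituting $s=\theta/(16\sqrt d)$ in the three bounds gives property 3. ∎

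In the following algorithm, $C$ is a large universal constant, $\theta_k=0.9^k/4$, and $N$ is the least integer with $\theta_N\le\pi\varepsilon$.

> **Algorithm 1.**
>
> 1. For $Cd$ rounds, post $q\equiv1$ and any halfspace with $b=R+|\rho|+2$, so that nobody moves. Let $w$ be the normalized average of $yx$.
> 2. For $k=0,\dots,N-1$, use Lemma 6 with $\theta=\theta_k$ to collect $m_k=\lceil Cd\ln(N-k+1)\rceil$ samples. Rotate $w$ by the angle $\theta_k/4$ toward the average of $y\tilde g$.
> 3. Output $w$.

### 3.4 Proof of the Main Result

*Proof of Theorem 1.* **Lower bound.** The term $d\ln\frac1\varepsilon$ is the counting bound of [KMT93]. Take $u$ uniform and no noise, and fix all coins and true features. Runs with at most $K$ queries produce at most $2^K$ outputs. Each is accurate for at most an $(O(\varepsilon))^{d-1}$ fraction of targets. Hence $K\gtrsim d\ln\frac1\varepsilon$.

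Now let $\beta>0$, and take $s$, $\tau_0$ and $T$ from Lemma 5. Write

$$e^{-|u\cdot z|/s}=\int_0^\infty\mathbf 1\{|u\cdot z|\le\sigma\}\,e^{-\sigma/s}\,\frac{d\sigma}s,$$

and apply Corollary 4 in every round. Since $Ts\sqrt d\lesssim K$ and $\sum_t\Gamma_t\lesssim K$, for every $p>0$ we obtain

$$\frac dK\lesssim p+\frac{ds}\rho+\frac s{\rho p}+\min\Big\{\frac s{\tau_0},\frac{sd}p\Big\}.$$

Take the better of $p=\sqrt{s/\rho}$ and $p=\sqrt{s/\rho}+\sqrt{sd}$. This yields

$$\frac dK\lesssim\frac{ds}\rho+\sqrt{\frac s\rho}+\min\Big\{\frac s{\tau_0},\sqrt{sd}\Big\}.$$

Substituting $s\asymp\varepsilon/\sqrt d$ and $\tau_0\asymp\nu/(d\varepsilon)$ gives $K\gtrsim\Psi(\varepsilon)$.

**Upper bound.** Let $y^*=\operatorname{sgn}(u\cdot z)$. In Step 1 we have $\mathbb E[y^*z]=\Theta(d^{-1/2})\,u$. By Cauchy–Schwarz, noise changes this mean by at most $2\sqrt{\nu/d}$. Chebyshev's inequality then gives $\theta(w,u)\le1/4$ with probability at least $0.99$.

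Suppose epoch $k$ starts with $\varphi:=\theta(w,u)\le\theta_k$. If $\varphi\le\theta_k/2$, any rotation by $\theta_k/4$ leaves the angle below $\theta_{k+1}$.

Otherwise write $u=w\cos\varphi+v\sin\varphi$, where $v\in w^\perp$ is a unit vector. By symmetry, the mean $\mathbb E[y^*\tilde g]=\mathbb E[y^*\alpha g]$ over samples is parallel to $v$. Given $g$, the law of $h$ is symmetric, so $(v\cdot g)\,\mathbb E[y^*\mid g]\ge0$.

When $|v\cdot g|>1/(8\sqrt d)$, we have $y^*=\operatorname{sgn}(v\cdot g)$, because $|h|<\theta_k/(16\sqrt d)$. This event has constant probability, since $g$ has a uniform direction and $\|g\|\ge1/2$ with probability at least $1/2$. Hence

$$\mathbb E[y^*\tilde g]=\lambda v\quad\text{with }\lambda\gtrsim d^{-1/2}.$$

By Lemma 6, $\tilde g$ has second moment at most $4/n$ in every direction. So noise changes this mean by $O(\sqrt{c_0/d})$, which is at most $\lambda/10$ for small $c_0$.

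The vector Hoeffding inequality [Pin94] says that the average of $m$ independent centered vectors of norm at most $4$ has norm above $t$ with probability at most $2e^{-mt^2/32}$. For large $C$, the sampling error is therefore at most $\lambda/10$, except with probability $0.01(N-k+1)^{-2}$.

In that case the average is within angle $1/2$ of $v$. Rotating toward $v$ itself would leave an angle of at most $3\theta_k/4$, and the error in direction adds at most $\theta_k/8$. The new angle is thus at most $\theta_{k+1}$. By a union bound, the output is accurate with probability at least $0.98$.

Finally, $\Psi(\theta)\le\sqrt{\varepsilon/\theta}\,\Psi(\varepsilon)$ for $\theta\ge\varepsilon$. So the expected total cost of Step 1 and of the epochs that start with $\theta(w,u)\le\theta_k$ is

$$\lesssim d+\sum_{k<N}\ln(N-k+1)\,\big(d+\Psi(\theta_k)\big)\lesssim dN\ln(N+1)+\Psi(\varepsilon).$$

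Since $N=O(\ln\frac1\varepsilon)$, Markov's inequality completes the proof. ∎

## 4 Discussion

**Labels versus Mistakes.** Either quantity alone can be kept logarithmic. With $P=w^\perp$, each sample costs $O(1+\rho p/s)$ queries and $O(1/p)$ mistakes. Taking $p=\min\{1,s/\rho\}$ preserves the label bound of [BB25], and taking $p=1$ preserves their mistake bound. Theorem 1 shows that, for fixed $\beta>0$, no learner preserves both.

**The Surface of the Ball.** Balcan and Beyhaghi point out that it matters whether agents lie on the sphere or inside it. The third term of $\Psi$ is another effect of the surface. A query region outside the ball can be reached profitably only from a thin outer shell, so it attracts few unwanted agents. Adversarial noise can concentrate on that shell, and at $\nu=\Theta(\varepsilon)$ the advantage disappears. For constant $\rho$ and small $\varepsilon$, such noise raises the optimal cost by a factor of order $\sqrt d$.

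**Nonlinear Prediction Rules.** Parts 2 and 3 of Lemma 3 use the linearity of $A$. Without it the learner can do better, but the cost remains polynomial. The proof is in Appendix B.

**Theorem 7.** *Fix $d$, $c$ and $\beta>0$, and let $\nu=0$. If the learner may post any closed acceptance set, the optimal cost is $\Theta(\varepsilon^{-2/5})$ as $\varepsilon\to0$.*

**Assumptions and Open Questions.** Our agents know the query probabilities as well as the classifier. This is natural for the algorithm of [BB25], whose band is determined by the posted hypothesis and the epoch, but we do not cover secret query rules. We also assume that the value of review is independent of the label. If agents know their labels, their decision to seek review may itself be informative.

Finally, the set of random points in Lemma 6 can have size exponential in $d$. The other rules are explicit and efficiently computable. We leave open whether the first term of $\Psi$ can be attained by an efficient rule.

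## A Proofs about Best Responses

*Proof of Lemma 2.* (a) The function $U$ is a maximum of 1-Lipschitz functions. Also $U+\ell=\operatorname{val}(x(z))\ge\rho f$, because $R>\rho$. An agent in $B$ with $u\cdot z<0$ is either accepted, and then lies in $E$, or rejected, and then has $U\le\rho f$.

(b) Let $t>0$, $z'=\phi_t(z)$ and $x'=x(z')$. The report $x(z)$ gives $z'$ the payoff $U(z)+t$, which is optimal by (a). Hence

$$U(z)\ge\operatorname{val}(x')-\|x'-z\|\ge\operatorname{val}(x')-\|x'-z'\|-t=U(z).$$

So $x'$ is optimal for $z$. Equality in the triangle inequality places $x'$ on the ray from $z'$ in direction $\xi(z)$. Tie-breaking at $z$ gives $\|x'-z\|\ge\ell(z)$, and tie-breaking at $z'$ gives $\|x'-z'\|\le\ell(z)-t$. Thus $x'=x(z)$.

(c) By the AM–GM inequality,

$$\|\ell\xi-\Delta\|\le\frac{\ell^2+\|\ell\xi-\Delta\|^2}{2\ell}=\ell-\xi\cdot\Delta+\frac{\|\Delta\|^2}{2\ell}.$$

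(d) Apply (c) from $z$ to $z'$ and from $z'$ to $z$, and add. This gives

$$(\xi(z)-\xi(z'))\cdot(z-z')\ge-\|z-z'\|^2/L.$$

Therefore

$$(\phi_t(z)-\phi_t(z'))\cdot(z-z')\ge\Big(1-\frac1{10d}\Big)\|z-z'\|^2.$$

If $z-z'\perp u$, projecting $\phi_t$ onto $u^\perp$ leaves the left side unchanged. Both maps are thus injective, and their inverses have Lipschitz constant at most $(1-\frac1{10d})^{-1}$. Injective Borel maps send Borel sets to Borel sets. The volume bounds follow from $(1-\frac1{10d})^d\ge\frac9{10}$. ∎

## B Nonlinear Prediction Rules

*Proof of Theorem 7.* In this proof, constants may depend on $d$, $c$ and $\beta$.

**Lower bound.** Let $p$ be sufficiently small, and define $Y$ as in Lemma 3 with $\tau=p$. We claim that for every $\sigma>0$,

$$\int_Yf\,d\mu\lesssim\sigma p^{-3/2}\,\Gamma.\tag{4}$$

This is trivial for $\sigma\ge p^{3/2}$, so assume $\sigma<p^{3/2}$.

Part 1 of the proof of Lemma 3 does not use linearity, and its agents contribute $O(\sigma\Gamma/p)$. The other agents have $\ell>\rho f/2>L:=\rho p/2$. Put $\delta=L/(10d)$.

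*Agents with $\kappa\ge\sqrt p$.* For $t\in[0,\delta]$, the maps $\phi_t$ preserve $f$ and take these agents into $B$. As in Part 3, values of $t$ spaced $3\sigma/\sqrt p$ apart give disjoint images. By Lemma 2(d), these agents contribute $O(\sigma\Gamma/(\delta\sqrt p))$, as required.

*Agents with $\kappa<\sqrt p$.* Put $t_0=\rho\sqrt{pf(z)}/(100d)$, so that $t_0\ge\delta/5$. For $t\in[t_0/2,t_0]$, let $z'=\phi_\delta(z)-tu$. For small $p$,

$$u\cdot z'\le\sigma+\delta\sqrt p-\delta/10<0,\qquad\|z'\|^2\le1-p/2+4t\delta+t^2\le1.$$

Lemma 2(c) gives

$$U(z')\ge\delta-t\sqrt p-(\delta^2+t^2)/\ell\ge\delta/2.$$

By Lemma 2(a), the integral of $\Phi$ along the chord through $\phi_\delta(z)$ in direction $u$ is $\gtrsim\delta t_0\gtrsim p^{3/2}f(z)$. Apply Lemma 2(d) on each slice $\{u\cdot z=h\}$, and integrate over $|h|\le\sigma$. This proves (4).

Together with (1), we get

$$\int_{|u\cdot z|\le\sigma}f\,d\mu\lesssim\sigma\,(p+p^{-3/2}\Gamma).$$

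Lemma 5, with $\tau_0=0$, then yields $1\lesssim K(p+\varepsilon p^{-3/2})$. Taking $p=\varepsilon^{2/5}$ proves the lower bound.

**Upper bound.** We replace the rule of Lemma 6, keeping its notation. Let $\tau=s^{2/5}$. If $\tau>\min\{\rho,1/d\}$, the original rule already has constant cost per sample. Otherwise put

$$P=\{\|g\|\ge1-\tau+R\},\qquad A=\{\tilde h\ge s+R\}\cup\{\tilde g\in P,\ \tilde h\ge-s\},$$

$$V(z)=\Big(R-\sqrt{\operatorname{dist}(g,P)^2+\tfrac14(-s-h)_+^2}\Big)_+.$$

Let $q=1$ on $\{\tilde g\in P,\ |\tilde h|<s\}$. Let $q=\min\{V,\tau\}/\rho$ on rejected reports with $\tilde h\le-s$. Let $q=0$ elsewhere.

We have $V\le\tau$ on $B$, and $\operatorname{val}\le V$ outside the halfspace $\{\tilde h\ge s+R\}$. The Lipschitz argument of Lemma 6 gives the following responses.

- Agents with $h<-s$ stay and are rejected.
- Agents with $h>s$ are accepted and are not queried.
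- Agents with $|h|<s$ and $\|g\|>1-\tau$ keep $h$, move radially to $P$, and become samples.
- The other agents with $|h|<s$ stay and are not queried.

After rescaling $\tilde g$ to unit length, properties 1 and 2 of Lemma 6 hold.

Samples arrive with probability $\Theta(s\tau)$, and mistakes occur with probability $O(s)$. Any other query requires $\|g\|>1-\tau$ and $0\le-s-h\le2\sqrt{2R\tau}$, and then occurs with probability at most $\tau/\rho$. Such queries have total probability $O(\tau^{5/2})$.

The expected cost per sample is therefore $O(1/\tau+\tau^{3/2}/s)=O(s^{-2/5})$. Summing over the epochs of Algorithm 1 gives $O(\varepsilon^{-2/5})$. ∎
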